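# Global jump tests and the detection boundary under rough volatility

Claude

*Autonomous unpublished manuscript*

*Summary.* We determine which jumps of a semimartingale, observed without noise at $n$ equidistant times, can be told apart from stochastic volatility. The drift is bounded. The volatility is unknown, bounded above and away from zero, and Hölder continuous of order $H\le 1/2$. The jump part is an independent Lévy process whose Lévy measure may depend on $n$ in any way, subject to a mild bound on its activity. An explicit index of this measure decides, up to an arbitrarily small power of $n$, whether a uniformly consistent test exists.

If the volatility is independent of the driving Wiener process, roughness costs nothing for jumps at least as large as a Brownian increment. For smaller jumps, the boundary involves cumulants of order up to about $1/H$. If arbitrary leverage is allowed and $H<1/2$, a new phase appears, and the critical number of jumps of Brownian size rises from $n^{1/2}$ to $n^{1-H}$. In each case, a test that does not depend on the Lévy measure attains the whole boundary.

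## 1 Introduction

On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},P)$ carrying a Wiener process $w$, consider
$$
X_t=X^0_t+J_t,\qquad X^0_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dw_s. \tag{1.1}
$$
The process $X$ is observed at $t_j=j/n$, $j=0,\dots,n$. We want to decide whether the jump part $J$ is present.

Many tests are available. Barndorff-Nielsen and Shephard [2] and Aït-Sahalia and Jacod [1] use bipower and power variations. Lee and Mykland [15] use the largest normalized increment; see Bibinger and Sonntag [4] for fractional models. Ma and Feng [16] study an adaptive test under alternatives that include many small jumps. On the empirical side, Christensen, Oomen and Podolskij [8] argue that many apparent jumps are bursts of volatility, and Gatheral, Jaisson and Rosenbaum [10] find that volatility is rough. Chong and Todorov [7] test for roughness in the presence of jumps. We ask which jumps can be detected by any test in the presence of roughness.

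Our starting point is the work of Inatsugu and Yoshida [12]. They let the number of jumps grow like $n^\xi$, and point out that a rule examining one increment at a time overlooks small jumps. Their global filter compares each locally normalized increment with all the others. They leave the construction of a jump test on this principle for future research.

For known constant volatility and sparse jumps, the problem is essentially the detection of a sparse Gaussian mixture. That problem was solved by Ingster [13] and Donoho and Jin [9], and for general mixing laws by Cai and Wu [5]. Carpentier and Verzelen [6] allow an unknown constant variance. These are the closest results that we know. They do not apply to (1.1), where the variance changes from one increment to the next and leverage makes the increments non-Gaussian.

In this paper, we find the detection boundary for (1.1) when $\sigma$ is $H$-Hölder and $J$ is an independent Lévy process satisfying Condition [D2] below. To describe it, normalize the upper bound of $\sigma$ to one. Let $J$ have on average $n^\xi$ jumps, $\xi<1$, of size $\pm\sqrt{2r\log n/n}$. For $\vartheta\in(0,1/2]$, put
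$$
\xi_\vartheta(r)=
\begin{cases}
\vartheta+\big(\sqrt{1-2\vartheta}-\sqrt r\big)^2 & \big(0\le r\le \tfrac{1-2\vartheta}4\big),\\[2pt]
\tfrac12-r & \big(\tfrac{1-2\vartheta}4\le r\le\tfrac14\big),\\[2pt]
(1-\sqrt r)^2 & \big(\tfrac14\le r\le 1\big).
\end{cases}\tag{1.2}
$$

- If $\sigma$ is independent of $w$, the critical value of $\xi$ is $\xi_{1/2}(r)$ for every $H>0$. This is Ingster's boundary for known constant variance.
- If $\sigma$ is an arbitrary adapted process, the critical value is $\xi_H(r)$. The first line of (1.2) is a new phase. Between $\xi_{1/2}$ and $\xi_H$, a continuous martingale reproduces the observations of a jump-diffusion, up to a vanishing error in total variation.

Theorems 4.2 and 5.6 give the criterion for general Lévy measures, which may be asymmetric, have infinite activity, and mix all scales. Theorem 3.5 shows that $\xi_{1/2}$ is also attained in smooth Gaussian Volterra models with leverage. Thus the new phase is the price of leaving the form of the leverage unspecified.

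Section 2 defines the index and the test. Section 3 treats the exceedance statistics, for jump times that need not be Poissonian. Sections 4 and 5 prove the two sides of the boundary. Section 6 specializes to jumps of constant size.

We close with some technical aspects. When $H$ is small, the error of a spot volatility estimator can exceed by far the relative fluctuation of an exceedance count. Counts of normalized increments therefore cannot be compared directly with their Gaussian values. We apply a high power of the Stein operator $x-\partial_x$ to the counting function. This removes the estimation error to any prescribed order, while a jump of any size still has a nonnegative effect, up to a controlled remainder. Small jumps are treated by Good's formula for cumulants [11]. The lower bounds use Bass's embedding [3], moment matching as in Wang, Brown, Cai and Levine [17], and a Fourier comparison of jumps with variance in the spirit of Jacod and Reiß [14].

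## 2 A global jump test

### 2.1 The hypotheses and the detection index

Fix $H\in(0,1/2]$, $K\ge2$ and $\varepsilon\in(0,H/2]$. The number $\varepsilon$ is the margin in our results and may be arbitrarily small. Write $\ell=\log n$, $\Delta_jU=U_{t_j}-U_{t_{j-1}}$, and
$$
x_j=\sqrt n\,\Delta_jX,\qquad x^0_j=\sqrt n\,\Delta_jX^0,\qquad a_j=\sqrt n\,\Delta_jJ .
$$
The density of $N(0,v)$ is $\phi_v$, and $Z$ is a standard normal variable independent of everything else. Constants $C$ and factors $n^{o(1)}$ are deterministic and uniform over the models and indices considered. We always take $n$ large.

**[D1]** The processes $b$ and $\sigma$ are progressively measurable, $|b_t|\le K$, $K^{-1}\le\sigma_t\le1$, and $|\sigma_t-\sigma_s|\le K|t-s|^H$.

**[D1°]** Condition [D1] holds and the path of $\sigma$ is $\mathcal F_0$-measurable. In particular, it is independent of $w$.

Let $\mathcal A$ and $\mathcal I$ be the classes of models for $X^0$ satisfying [D1] and [D1°], respectively. The null hypothesis is $J=0$. The alternative is described in terms of the normalized jump sizes $\sqrt n\,\Delta J_t$.

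**[D2]** $J$ is a Lévy process independent of $\mathcal F_1$, with
$$
\log E\,e^{iua_1}=\int\big(e^{iux}-1-iux1_{\{|x|\le\ell\}}\big)\lambda_n(dx),
\qquad \int(x^2\wedge1)\,\lambda_n(dx)\le n^{-\varepsilon}.
$$

Every fixed Lévy measure with Blumenthal–Getoor index less than two satisfies the last inequality for small $\varepsilon$ and large $n$. For $p\ge 2$ and $r\in[0,1]$, let
$$
c_p=\int_{|x|\le\ell}x^p\lambda_n(dx),\qquad A_r=1\vee\sqrt{2r\ell},\qquad N(r)=n\lambda_n(|x|>A_r).
$$
Thus $N(r)$ is the expected number of jumps of normalized size exceeding $A_r$. The two classes have the following parameters.

| class | $\vartheta$ | $\tau_p$ for odd $p$ | $\tau_p$ for even $p$ |
|---|---|---|---|
| $\mathcal A$ | $H$ | $n^{-H}$ | $n^{-H}$ |
| $\mathcal I$ | $1/2$ | $n^{-1/2}$ | $n^{-1/2}\vee n^{-pH/2}$ |

With $d=\lfloor 1/(2H)\rfloor$, the **detection index** is
$$
D_n=\max\Big\{\max_{3\le p\le2d+2}\frac{|c_p|}{\tau_p},\ \sup_{0\le r\le1}\frac{N(r)}{n^{\xi_\vartheta(r)}}\Big\}. \tag{2.1}
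$$
We will show that $J$ is detectable if $D_n\ge n^{2\varepsilon}$, and undetectable if $D_n\le n^{-\varepsilon}$.

The function $\xi_\vartheta$ is continuous and decreasing, with $\xi_\vartheta(0)=1-\vartheta$ and $\xi_\vartheta(1)=0$. It has the representation
$$
\xi_\vartheta(r)=\min_{0\le q\le1}\Big\{(\sqrt q-\sqrt r)_+^2+\max\Big(\frac{1-q}2,\ 1-q-\vartheta\Big)\Big\}. \tag{2.2}
$$
Indeed, the expression in braces is nonincreasing for $q\le r\vee(1-2\vartheta)$. Afterwards it equals $\frac12-r+\frac12(\sqrt q-2\sqrt r)^2$. Hence the point of $[1-2\vartheta,1]$ nearest to $4r$ is a minimizer.

### 2.2 The test

Let $\kappa_n=\lceil\sqrt n\,\rceil$ and $S_j=\kappa_n^{-1}\sum_{i=j-\kappa_n}^{j-1}x_i^2$ for $j>\kappa_n$. Put $I=\lceil1/H\rceil$ and $M=\lceil3/\varepsilon\rceil+I(I+2)$. Fix a smooth function $u\ge0$ supported by $[-1,1]$, with $u=1$ on $[-1/2,1/2]$.

For integers $k$ with $|k|\le\ell^2$, define the **exceedance statistics**
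$$
T_k=\sum_{j>\kappa_n}\psi_k\big(x_j/\sqrt{S_j}\big),\qquad \psi_k(x)=(x-\partial_x)^{2M}u(x-k),
$$
where terms with $S_j=0$ are omitted. Each derivative of $\psi_k$ is supported by $[k-1,k+1]$ and bounded by a power of $\ell$. The scale of $T_k$ under the null hypothesis will be
$$
Q_k=1+\big(ne^{-k^2/2}\big)^{1/2}+n^{1-\vartheta}e^{-k^2/2}.
$$

For $3\le p\le 2d+2$ and $\omega=e^{2\pi i/p}$, define the **cumulant statistics**
$$
C_p=\frac1{p\lfloor n/p\rfloor}\sum_{m=0}^{\lfloor n/p\rfloor-1}\operatorname{Re}\Big(\sum_{l=1}^p\omega^lx_{mp+l}\Big)^p .
$$

The **exceedance test** rejects if $\max_j|x_j|>\ell/2$, or if $T_k>n^\varepsilon Q_k$ for some $k$. The **global jump test** rejects if the exceedance test does, or if $|C_p|>n^\varepsilon\tau_p$ for some $p$. Both depend only on $n$, $H$, $\varepsilon$ and the choice between $\mathcal A$ and $\mathcal I$.

## 3 Exceedance statistics

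In this section $J$ need not be a Lévy process, and the upper bound $1$ for $\sigma$ may be replaced by any constant.

**[D3]** The path of $J$ is $\mathcal F_0$-measurable, and $\kappa_n^{-1}\sum_{i=j-\kappa_n}^{j-1}(a_i^2\wedge\ell^2)\le n^{-3\varepsilon/4}$ for all $j>\kappa_n$.

The inequality holds whenever $J$ has at most $n^{1/2-\varepsilon}$ jumps, however they are clustered.

The variables $x^0_j$ are uniformly sub-Gaussian, so $\max_j|x_j^0|\le\ell/4$ with probability tending to one. On this event, the test rejects if some $|a_j|>3\ell/4$. We therefore assume $\max_j|a_j|\le\ell$ in the lemmas below.

### 3.1 Normalization lemmas

**Lemma 3.1.** *Let $v>0$ and $\delta=1-1/v$. Define $P_0=1$ and $P_{m+1}(y)=yP_m(y)+\delta P_m'(y)$. Then*
$$
(x+\partial_x)^m\phi_v(x-a)=P_m(\delta x+a/v)\,\phi_v(x-a), \tag{3.1}
$$
$$
|P_m(y)|\le C_m\big(|y|+|\delta|^{1/2}\big)^m,\qquad P_{2M}(y)\ge\tfrac12y^{2M}-C|\delta|^M, \tag{3.2}
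$$
*and*
$$
E\,\psi_k(a+\sqrt vZ)=\int u(x-k)\,P_{2M}(\delta x+a/v)\,\phi_v(x-a)\,dx. \tag{3.3}
$$

*Proof.* Since $x-(x-a)/v=\delta x+a/v$, induction gives (3.1). The polynomial $P_m$ is $y^m$ plus a fixed linear combination of the monomials $\delta^iy^{m-2i}$, $i\ge1$. Young's inequality then gives (3.2). Integration by parts gives (3.3). ∎

For $v=1$, the right-hand side of (3.3) is $a^{2M}E\,u(a+Z-k)$. It is nonnegative and vanishes to order $2M$ at $a=0$.

**Lemma 3.2.** *Assume [D1] and [D3]. Let $G_j=\{|\sigma_{t_{j-1}}^2/S_j-1|\le n^{-\varepsilon/3}\}$. Then $G_j\in\mathcal F_{t_{j-1}}$, and $P[\bigcap_{j>\kappa_n}G_j]\to1$ uniformly.*

*Proof.* Let $S_j^0$ be $S_j$ computed from the $x_i^0$. For $i$ in the window of $j$,
$$
E[(x_i^0)^2\mid\mathcal F_{t_{i-1}}]=\sigma_{t_{j-1}}^2+O(n^{-H/2}).
$$
The conditionally centered squares have bounded moments of all orders. By Burkholder's inequality and a union bound, all their window averages are $O(n^{-1/5})$ with probability tending to one. Finally, $|S_j^{1/2}-(S_j^0)^{1/2}|\le n^{-3\varepsilon/8}$ by the triangle inequality and [D3]. ∎

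Write
$$
\alpha_j=a_j/\sqrt{S_j},\qquad m_{j,k}=E\big[\psi_k(x_j/\sqrt{S_j})\mid\mathcal F_{t_{j-1}}\big],\qquad \Gamma(y)=e^{-y^2/2}+n^{-3}.
$$

**Lemma 3.3.** *Assume [D3]. In either class, the following hold on $G_j$.*

*(a) $E[\psi_k(x_j/\sqrt{S_j})^2\mid\mathcal F_{t_{j-1}}]\le n^{o(1)}\Gamma(k-\alpha_j)$.*

*(b) If $a_j=0$, then $|m_{j,k}|\le n^{-\vartheta+o(1)}\Gamma(k)$.*

*(c) If $|\alpha_j|\le1/2$, then $m_{j,k}\ge-n^{-\vartheta+o(1)}\Gamma(k)$.*

*(d) If $|\alpha_j|>1/2$, then $m_{j,k}\ge n^{-o(1)}e^{-(k-\alpha_j)^2/2}-n^{-2}$.*

*Proof.* Condition on $\mathcal F_{t_{j-1}}$ and rescale the sampling interval to $[0,1]$. Then
$$
x_j/\sqrt{S_j}=y_1+O(n^{-1/2}),\qquad y_t=\alpha_j+\int_0^t\tilde\sigma_s\,d\tilde w_s,
$$
where $\tilde w$ is a Wiener process and $|\tilde\sigma_s^2-1|\le2n^{-\varepsilon/3}$. Put $v=\tilde\sigma_0^2$ in the class $\mathcal A$, and $v=\int_0^1\tilde\sigma_s^2ds$ in the class $\mathcal I$.

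Let $\bar y_t=y_t+\sqrt{v(1-t)}\,Z$. The variable $\bar y_t-\alpha_j$ is sub-Gaussian with variance proxy $1+2n^{-\varepsilon/3}$. Hence
$$
P\big[|\bar y_t-k|\le2\big]\le\exp\Big(-\frac{(|k-\alpha_j|-2)_+^2}{2(1+2n^{-\varepsilon/3})}\Big)\le n^{o(1)}\Gamma(k-\alpha_j). \tag{3.4}
$$
For the last step, distinguish whether $|k-\alpha_j|\le3\sqrt\ell$ or not. This proves (a). By the mean value theorem, it also shows that the drift changes $m_{j,k}$ by at most $n^{-1/2+o(1)}\Gamma(k-\alpha_j)$.

In the class $\mathcal I$, the law of $y_1$ is exactly $N(\alpha_j,v)$. In the class $\mathcal A$, Itô's formula applied to the heat extension of $\psi_k$ gives
$$
E\psi_k(y_1)-E\psi_k(\alpha_j+\sqrt vZ)=\frac12\int_0^1E\big[(\tilde\sigma_t^2-v)\psi_k''(\bar y_t)\big]dt,
$$
and $|\tilde\sigma_t^2-v|\le Cn^{-H}$. In both classes, (3.4) yields
$$
\big|m_{j,k}-E\psi_k(\alpha_j+\sqrt vZ)\big|\le n^{-\vartheta+o(1)}\Gamma(k-\alpha_j). \tag{3.5}
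$$

Now use (3.3). We have $|\delta|^M\le C/n$, and $|\delta x|\le|\delta|^{1/2}$ on the support of $u(\cdot-k)$. By (3.2), the polynomial in (3.3) is $O(1/n)$ if $\alpha_j=0$, and it is always at least $-C/n$. Moreover, $\Gamma(k-\alpha_j)\le n^{o(1)}\Gamma(k)$ for $|\alpha_j|\le1/2$. This proves (b) and (c).

If $|\alpha_j|>1/2$, then $|\delta x+\alpha_j/v|\ge1/4$, so the polynomial exceeds a positive constant. Thus (3.3) is nonnegative, and it is at least $n^{-o(1)}e^{-(k-\alpha_j)^2/2}$ when $|k-\alpha_j|\le3\sqrt\ell$. Together with (3.5), this proves (d). ∎

### 3.2 Power of the exceedance test

Let $E_n$ be the event that, for some $r\in[0,1]$,
$$
\#\big\{j>\kappa_n:\ |a_j|\ge(A_r-\tfrac14)\,\sigma_{t_{j-1}}\big\}\ \ge\ n^{\xi_\vartheta(r)+3\varepsilon/2}.
$$

**Theorem 3.4.** *The following hold uniformly over the class $\mathcal A$ or $\mathcal I$.*

*(a) If $J=0$, the probability that the exceedance test rejects tends to zero.*

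*(b) Uniformly over $J$ satisfying [D3], the probability that $E_n$ occurs and the exceedance test accepts tends to zero.*

*Proof.* Let $\mathcal M_k=\sum_j1_{G_j}\{\psi_k(x_j/\sqrt{S_j})-m_{j,k}\}$, and let $V_k$ be the sum of the conditional variances of its terms. Stopping and Chebyshev's inequality give
$$
P\big[|\mathcal M_k|>\ell^22^{i/2},\ V_k\le2^i\big]\le\ell^{-4}\qquad(i\ge0).
$$
There are $O(\ell^2)$ values of $k$ and $O(\ell)$ relevant values of $i$. So, with probability tending to one, all $G_j$ occur and $|\mathcal M_k|\le\ell^2(1+\sqrt{2V_k})$ for all $k$. We work on this event.

If $J=0$, Lemma 3.3 (a) and (b) give $|T_k|\le n^{o(1)}Q_k$. This proves (a).

In general, let $\Sigma_k=\sum_{j:|\alpha_j|>1/2}e^{-(k-\alpha_j)^2/2}$. Lemma 3.3 gives
$$
T_k\ge n^{-o(1)}\Sigma_k-n^{o(1)}\big(Q_k+\sqrt{\Sigma_k}\big). \tag{3.6}
$$
Since $Q_k\ge1$, it suffices to find on $E_n$ a level $k$ with $\Sigma_k\ge n^{3\varepsilon/2-o(1)}Q_k$.

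The indices counted in $E_n$ satisfy $A_r-1/3\le|\alpha_j|\le2K\ell$. By the pigeonhole principle, at least $n^{\xi_\vartheta(r)+3\varepsilon/2-o(1)}$ of these $\alpha_j$ lie within $1/2$ of one integer $k'$. Put $r'=k'^2/(2\ell)$, so that $r'\ge r-o(1)$.

If $r'\ge1$, take $k=k'$, for which $Q_k\le3$. Otherwise, let $q$ be a minimizer in (2.2) for $r'$, and let $k$ be the integer nearest to $\operatorname{sign}(k')\sqrt{2q\ell}$. Then
$$
\Sigma_k\ge n^{\xi_\vartheta(r)+3\varepsilon/2-(\sqrt q-\sqrt{r'})^2-o(1)},\qquad
Q_k=n^{\xi_\vartheta(r')-(\sqrt q-\sqrt{r'})^2+o(1)}.
$$
Since $\xi_\vartheta(r')\le\xi_\vartheta(r)+o(1)$, the proof is complete. ∎

### 3.3 Gaussian Volterra volatility

**[D4]** The drift is bounded and $\sigma_t=f(t,V_t)$ with $V_t=\int_0^tg(t,s)\cdot dB_s$, where:

- $B$ is a multidimensional $(\mathcal F_t)$-Wiener process whose first coordinate is $w$;
- $g$ is deterministic and $\int_{t'}^t|g(t,s)|^2ds\le K(t-t')^{2H}$ for $t'\le t$;
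- $f$ is positive, and $f$ and its first $I+1$ derivatives in the second variable are continuous;
- the paths of $V$ and $\sigma$ are almost surely $H$-Hölder.

This includes rough Bergomi volatility with any correlation and any Hurst index in $(H,1/2]$.

**Theorem 3.5.** *Fix a model satisfying [D4]. Assume [D3], and suppose that at most $n^{1/2+H}$ of the $a_j$ are nonzero. Then both conclusions of Theorem 3.4 hold for this model with $\vartheta=1/2$.*

*Proof.* By localization, we may assume that $f$, $1/f$ and the derivatives of $f$ in [D4] are bounded. Split $T_k$ according to whether $a_j=0$.

For the terms with $a_j\neq0$, freeze $\sigma$ when its running Hölder seminorm exceeds a large constant. This changes the data with arbitrarily small probability, and Lemmas 3.2 and 3.3 then apply with exponent $H$. The negative means in Lemma 3.3 (c) total at most $n^{1/2+H}n^{-H+o(1)}\Gamma(k)\le n^{o(1)}Q_k$ in absolute value. So this part of $T_k$ satisfies (3.6). It remains to bound the other part by $n^{o(1)}Q_k$, which we do in the unfrozen model.

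Let $a_j=0$. For $t\in[t_{j-1},t_j]$, put
$$
U_t=\int_{t_{j-1}}^tg(t,s)\cdot dB_s,\qquad \bar\sigma_t=f(t,V_t-U_t),\qquad v=\frac n{S_j}\int_{t_{j-1}}^{t_j}\bar\sigma_t^2\,dt.
$$
Then $\bar\sigma$ and $v$ are $\mathcal F_{t_{j-1}}$-measurable, and $U_t=O(n^{-H})$ in every $L^p$. With probability tending to one, $|v-1|\le2n^{-\varepsilon/3}$ for all $j$. We condition on $\mathcal F_{t_{j-1}}$ and assume this inequality.

Expand $f$ to order $I$ in $U_t$. Apart from the drift, this gives
$$
x_j/\sqrt{S_j}=\zeta+R+O(n^{-1-H})\quad\text{in every }L^p .
$$
Here $\zeta\sim N(0,v)$ is a Wiener integral, $R$ lies in the sum of the Wiener chaoses of order at most $I+1$, and $R=O(n^{-H})$ in every $L^p$. In particular, Lemma 3.3 (a) remains true, and the drift again contributes at most $n^{-1/2+o(1)}\Gamma(k)$ to $m_{j,k}$.

By Taylor's formula, the rest of $m_{j,k}$ is
$$
\sum_{l\le I}\frac1{l!}E\big[\psi_k^{(l)}(\zeta)R^l\big]+O(n^{-1}).
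$$
Now $E[R^l\mid\zeta]$ is a polynomial in $\zeta$ of degree at most $l(I+1)$, with bounded coefficients. After integration by parts, the sum equals
$$
\int u(x-k)\,(x+\partial_x)^{2M}(\Pi\phi_v)(x)\,dx,
$$
where $\Pi$ is a polynomial of degree at most $I(I+2)$, with bounded coefficients. Leibniz's rule gives
$$
(x+\partial_x)^{2M}(\Pi\phi_v)=\sum_{i\le I(I+2)}\binom{2M}i\,\Pi^{(i)}\,(x+\partial_x)^{2M-i}\phi_v .
$$
By (3.1) and (3.2), the integral is at most $n^{o(1)}|\delta|^{M-I(I+2)/2}\le n^{-1+o(1)}$ in absolute value. Thus the $|m_{j,k}|$ with $a_j=0$ sum to at most $n^{o(1)}Q_k$. The martingale estimate in the proof of Theorem 3.4 finishes the argument. ∎

## 4 Consistency of the global jump test above the boundary

**Lemma 4.1.** *Assume [D2], with $\lambda_n$ carried by $[-\ell,\ell]$ and possibly zero. In either class,*
$$
\|C_p-c_p\|_2\le n^{o(1)}\tau_p\qquad(3\le p\le2d+2).
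$$

*Proof.* For one block, write $z=\sum_l\omega^lx_{mp+l}=z^0+z^J$. Condition on the past of $(\mathcal F_t)$ and of $J$ at the start of the block. The sum $\sum_l\omega^{li}$ vanishes unless $p$ divides $i$. Hence
$$
E\,e^{\theta z^J}=\exp\big(pc_p\theta^p/p!+O(\theta^{2p})\big)\qquad(\theta\to0).
$$
Thus $E(z^J)^i=0$ for $0<i<p$, and $E(z^J)^p=pc_p$. By independence,
$$
Ez^p=pc_p+E(z^0)^p.
$$

The drift contributes $O(n^{-1/2})$ to the last term, and we now omit it. In the class $\mathcal I$, the variable $z^0$ is a centered complex Gaussian variable. Since $\sum_l\omega^{2l}=0$, we have $E(z^0)^2=O(n^{-H})$. So $E(z^0)^p$ vanishes for odd $p$. For even $p$, it equals $(p-1)!!\,\{E(z^0)^2\}^{p/2}=O(n^{-pH/2})$.

In the class $\mathcal A$, freezing $\sigma$ at the start of the block changes $z^0$ by $O(n^{-H})$ in $L^p$. The frozen variable has vanishing $p$-th moment.

In both classes, the conditional bias is therefore $O(\tau_p)$. The cumulants of $a_1$ are bounded by powers of $\ell$, so $E|z|^{2p}\le n^{o(1)}$. Hence the martingale part of $C_p$ has $L^2$ norm at most $n^{-1/2+o(1)}$. ∎

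**Theorem 4.2.** *Consider the class $\mathcal A$ or $\mathcal I$. Under $J=0$, the global jump test rejects with probability tending to zero, uniformly over the class. It rejects with probability tending to one, uniformly over the class and over all $J$ satisfying [D2] and*
$$
D_n\ge n^{2\varepsilon}.
$$

*Proof.* The first assertion follows from Theorem 3.4 (a) and Lemma 4.1.

(I) Suppose that $\lambda_n$ is carried by $[-\ell,\ell]$ and $D_n\ge n^{2\varepsilon}/2$. If a cumulant realizes the maximum in (2.1), Lemma 4.1 shows that the test rejects. Otherwise, $N(r)\ge n^{\xi_\vartheta(r)+2\varepsilon}/3$ for some $r$. Adjoin $J$ to $\mathcal F_0$.

The $a_i^2$ are i.i.d., with mean at most $\ell^2n^{-\varepsilon}$ and with each moment bounded by a power of $\ell$. As in Lemma 3.2, their window averages are within $n^{-1/5}$ of the mean, with probability tending to one. Since $3\varepsilon/4<1/5$, Condition [D3] holds on this $\mathcal F_0$-measurable event.

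Write $a_j$ as the sum of the jumps of normalized size exceeding one and a remainder. By [D2], the remainder is $o(1)$ in $L^2$, and $\lambda_n(|x|>1)\to0$. Considering the case of exactly one such jump, we obtain
$$
P\big[|a_j|\ge A_r-\tfrac14\big]\ge(1-o(1))\,N(r)/n .
$$
These events are independent and $\sigma\le1$, so $P[E_n]\to1$. Theorem 3.4 (b) applies.

(II) In general, write $J=J'+J''$, where $J''$ collects the jumps of normalized size exceeding $\ell$. Given $J''\ne0$, consider the interval containing the first jump of $J''$. With probability tending to one, it contains no other jump of normalized size exceeding one, and $|a_j|>3\ell/4$. So the probability that $J''\neq0$ and the test accepts tends to zero.

If $n\lambda_n(|x|>\ell)\ge n^{2\varepsilon}/2$, then $P[J''=0]\to0$. Otherwise, the index of $J'$ is at least $n^{2\varepsilon}/2$, and (I) applies to $X^0+J'$. ∎

## 5 Indistinguishability below the boundary

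Throughout this section, we assume [D2] and $D_n\le n^{-\varepsilon}$. Put $s=\varepsilon/32$.

Let $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We write $p\approx q$ if $\mathsf h^2(p,q)=o(1/n)$, and use the same notation for random variables. This relation is transitive and preserved by convolution. It implies that the total variation distance between the $n$-fold products tends to zero.

Let $\lambda^0$ and $\lambda^1$ be the restrictions of $\lambda_n$ to $\{|x|\le1\}$ and $\{1<|x|\le\sqrt{2\ell}\}$. Let $Y_0$ and $Y_1$ be independent centered infinitely divisible variables with these Lévy measures and no Gaussian part. Write $c_p^0=\int x^p\lambda^0(dx)$. Since $\xi_\vartheta(0)=1-\vartheta$ and $\tau_p\ge n^{-\vartheta}$,
$$
\lambda_n(|x|>1)\le n^{-\vartheta-\varepsilon},\qquad |c_p^0|\le n^{-\varepsilon+o(1)}\tau_p\quad(3\le p\le2d+2). \tag{5.1}
$$

### 5.1 Approximation lemmas

A **$(v,\Delta)$-tilt** is a centered probability density $\phi_v(1+e)$, where $e$ is a $C^1$ function supported by $[-\ell,\ell]$ with $|e|+|e'|\le\Delta$. We always have $v\in[s,1]$ and $\Delta\to0$.

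**Lemma 5.1.** *Let $p=\phi_v(1+e_1)$ be a smooth centered density with bounded variance, and let $1\le x_0+1\le x_*\le\ell$. Suppose that*

*(i) $|e_1|+|e_1'|\le\Delta$ for $|x|\le x_0+1$;*

*(ii) $\int_{x_0\le|x|\le x_*}e_1^2\phi_v=o(1/n)$;*

*(iii) $\int_{|x|>x_*}(p+\phi_v)=o(1/n)$.*

*Then $p\approx q$ for some $(v,C\Delta)$-tilt $q$.*

*Proof.* Take a smooth cutoff $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to one for $|x|\le x_0$ and to zero for $|x|\ge x_0+1$. For $i=0,1$, let $\mu_i=\int x^i\chi e_1\phi_v$. By (i), $\mu_i=O(\Delta)$. Since $\int x^ie_1\phi_v=0$, the Cauchy–Schwarz inequality with (ii) and (iii) also gives $\mu_i=o(n^{-1/2})$.

Choose smooth $\beta_0,\beta_1$, supported by $[-1,1]$ and bounded in $C^1$, with $\int x^i\beta_l\phi_v=1_{\{i=l\}}$ for $i,l\in\{0,1\}$. Then $e=\chi e_1-\mu_0\beta_0-\mu_1\beta_1$ defines a $(v,C\Delta)$-tilt $q$, and
$$
\mathsf h^2(p,q)\le2\int_{|x|\le x_*}(e_1-e)^2\phi_v+\int_{|x|>x_*}(p+\phi_v)=o(1/n).\qquad∎
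$$

**Lemma 5.2.** *Let $v=1-4s$. Then $\sqrt vZ+Y_1\approx q_1$ for some $(v,n^{-\vartheta-\varepsilon/2})$-tilt $q_1$. If $\vartheta=1/2$, then $\sqrt vZ+Y_1\approx\phi_v$.*

*Proof.* For $a\ge0$, let
$$
h_x(a)=\frac{x^2-(|x|-a)_+^2}{2v},\qquad \rho(x)=\int e^{h_x(|a|)}\lambda^1(da).
$$
The function $h_x$ is nondecreasing, concave and zero at the origin. It is therefore subadditive. Moreover, $\phi_v(x-a)/\phi_v(x)\le e^{h_x(|a|)}$.

Let $x^2=2q\ell$ with $q\le1$. Split the range of $|a|$ into the $O(\sqrt\ell)$ intervals $(i,i+1]$, and put $r=i^2/(2\ell)$. Each piece has mass at most $n^{\xi_\vartheta(r)-1-\varepsilon}$. Since $1/v-1\le\varepsilon/4$, on this piece
$$
e^{h_x(|a|)}\le n^{q-(\sqrt q-\sqrt r)_+^2+\varepsilon/4+o(1)}.
$$
By (2.2),
$$
\rho(x)\le n^{-3\varepsilon/4+o(1)}\max\big(n^{-(1-q)/2},\,n^{-\vartheta}\big). \tag{5.2}
$$

The variable $Y_1$ is a compound Poisson sum minus its mean $\mu$, and $|\mu|\le\sqrt{2\ell}\,\rho(x)$. The density of $\sqrt vZ+Y_1$ is $\phi_v(1+e_1)$, where
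$$
1+e_1(x)=E\,\frac{\phi_v(x-Y_1)}{\phi_v(x)},\qquad e_1'(x)=E\Big[\frac{Y_1}v\,\frac{\phi_v(x-Y_1)}{\phi_v(x)}\Big].
$$
If there is no jump, the ratio is $1+O(\ell\rho(x))$. By subadditivity, the event of $m\ge1$ jumps contributes at most $2\rho(x)^m/m!$ to the expected ratio. On that event, $|Y_1|\le Cm\sqrt\ell$. Hence
$$
|e_1(x)|+|e_1'(x)|\le C\ell\rho(x)\qquad(|x|\le\sqrt{2\ell}). \tag{5.3}
$$

Apply Lemma 5.1 with $x_0=\sqrt{2(1-2\vartheta)\ell}$ and $x_*=\sqrt{2\ell}$. By (5.2) and (5.3), condition (i) holds with $\Delta=n^{-\vartheta-3\varepsilon/4+o(1)}$. For $x_0\le|x|\le x_*$, the maximum in (5.2) is $n^{-(1-q)/2}$, and $\phi_v(x)\le Cn^{-q}$. So the integral in (ii) is at most $n^{-1-3\varepsilon/2+o(1)}$. For (iii), subadditivity gives
$$
P\big[|\sqrt vZ+Y_1|>x_*\big]\le2n^{-1/v}E\,e^{h_{x_*}(|Y_1|)}\le Cn^{-1/v}=o(1/n),
$$
and the same bound holds without $Y_1$.

Finally, $\mathsf h^2(q_1,\phi_v)\le n^{-2\vartheta-\varepsilon}$, which gives the last assertion. ∎

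Let $\mathcal R=\{\theta\in\mathbb C:\ |\operatorname{Re}\theta|\le2\sqrt\ell/s,\ |\operatorname{Im}\theta|\le\ell\}$.

**Lemma 5.3.** *Let $p$ be the convolution of $\phi_{s/2}$ with a probability measure. Suppose that its moment generating function equals $\exp(v\theta^2/2+A(\theta))$ on $\mathcal R$, where $v\in[s,2s]$ and $|A|\le1$. Then $p$ has mass $o(1/n)$ outside $[-2\sqrt\ell,2\sqrt\ell]$. On this interval, with $U\sim N(0,1/v)$,*
$$
\frac p{\phi_v}(x)=E\big[e^{A(x/v+iU)};\,|U|\le\ell\big]+O(n^{-3}),
$$
$$
\Big(\frac p{\phi_v}\Big)'(x)=E\big[-iUe^{A(x/v+iU)};\,|U|\le\ell\big]+O(n^{-3}).
$$

*Proof.* The first claim is Chernoff's bound. For the others, invert the moment generating function $\mathsf m$ along the line $\theta=x/v+iy$. On this line, $v\theta^2/2-\theta x=-x^2/(2v)-vy^2/2$. The inversion formula for $p'+xp/v$ has the additional factor $-iy$. The range $|y|>\ell$ is negligible because $|\mathsf m(\theta)|\le\mathsf m(x/v)e^{-sy^2/4}$. ∎

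**Lemma 5.4.** *Let $v_0=s+c_2^0$.*

*(a) For the class $\mathcal A$, $\sqrt sZ+Y_0\approx q_0$ for some $(v_0,n^{-H-\varepsilon/2})$-tilt $q_0$.*

*(b) For the class $\mathcal I$, there are variables $\eta_0,\eta_1$, bounded by $n^{-H}/4$ and independent of $(Z,Y_0)$, such that*
$$
\sqrt{s+\eta_1}\,Z+Y_0\approx\sqrt{v_0+\eta_0}\,Z .
$$

*Proof.* By [D2], $c_2^0\to0$. Let $A(\theta)=\int(e^{\theta a}-1-\theta a-\theta^2a^2/2)\lambda^0(da)$. On $\mathcal R$, we have $e^{|\operatorname{Re}\theta|}\le n^{o(1)}$. So, for every even $m\ge4$,
$$
A(\theta)=\sum_{p=3}^{m-1}\frac{c_p^0\theta^p}{p!}+O\big(n^{o(1)}c_m^0\big)\qquad(\theta\in\mathcal R). \tag{5.4}
$$

(a) By (5.1) and (5.4) with $m=4$, we have $|A|\le n^{-H-\varepsilon+o(1)}$ on $\mathcal R$. Lemma 5.3 then verifies the conditions of Lemma 5.1, with $x_0=\sqrt{2\ell}$, $x_*=2\sqrt\ell$ and $\Delta=n^{-H-\varepsilon+o(1)}$.

(b) Put $\delta_n=n^{-H}/4$, and let $\eta_1$ be uniform on $[-\delta_n,\delta_n]$. We want $\eta_0$ to be centered, with cumulants
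$$
\operatorname{cum}_k(\eta_0)=\operatorname{cum}_k(\eta_1)+\frac{2^kk!}{(2k)!}\,c_{2k}^0\qquad(2\le k\le d). \tag{5.5}
$$
For these $k$, we have $\tau_{2k}=n^{-kH}$, so $c_{2k}^0=o(\delta_n^k)$. Thus (5.5) prescribes the first $d$ moments of $\eta_0/\delta_n$ within $o(1)$ of those of the uniform law on $[-1,1]$. The Gram matrix of $1,y,\dots,y^d$ on $[-1,1]$ is invertible. Hence these moments are realized by a probability density equal to $1/2$ plus a polynomial with coefficients $o(1)$.

Let $\Lambda_i$ be the cumulant generating function of $\eta_i$. Lemma 5.3 applies to the two variables in (b), with $v=v_0$ and with exponents $A(\theta)+\Lambda_1(\theta^2/2)$ and $\Lambda_0(\theta^2/2)$. Both exponents are $o(1)$ on $\mathcal R$.

Use (5.4) with $m=2d+2$, and expand $\Lambda_i$ to order $d$. In the difference of the exponents, the even terms of order at most $2d$ cancel by (5.5). By (5.1), the odd terms and the remainder in (5.4) are at most $n^{-1/2-\varepsilon+o(1)}$. The remainders of $\Lambda_i$ are at most $n^{-(d+1)H+o(1)}$, and $(d+1)H>1/2$.

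So, for $|x|\le2\sqrt\ell$, the two densities divided by $\phi_{v_0}$ are $1+o(1)$ and differ by $o(n^{-1/2})$. Their tails have mass $o(1/n)$. This proves (b). ∎

### 5.2 Embedding in a continuous martingale

**Lemma 5.5.** *Let $H<1/2$ and $\Delta=n^{-H-\varepsilon/2}$. For $i=0,1$, let $q_i$ be a $(v_i,\Delta)$-tilt, and suppose that $\bar v=v_0+v_1+s\in[1/2,1-s]$. Then there is a model in $\mathcal A$, with $b=0$, for which the law of $(x_j^0)_{j\le n}$ is within $o(1)$ of $(q_0*q_1*\phi_s)^{\otimes n}$ in total variation.*

*Proof.* (I) Consider one tilt $\phi_v(1+e)$, with distribution function $Q$. Let $\Phi_v$ be the distribution function of $\phi_v$, and let $F=Q^{-1}\circ\Phi_v$. Then $F(x)=x$ for $|x|\ge\ell$.

We have $|Q-\Phi_v|\le\Delta\min(\Phi_v,1-\Phi_v)$, and the Gaussian hazard rate is bounded below on $[-1,\infty)$. Hence $|F(x)-x|\le C\Delta$. From
$$
F'(x)=\frac{\phi_v(x)}{\phi_v(F(x))\,\{1+e(F(x))\}}
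$$
and its logarithmic derivative, we obtain $|F'-1|+|F''|\le C\Delta\ell^2$.

Let $\beta$ be a Wiener process. Then $F(\beta_v)$ has the tilted law, which is centered. By Itô's formula,
$$
F(\beta_v)=\int_0^v\varsigma_t\,d\beta_t,\qquad \varsigma_t=E[F'(\beta_v)\mid\beta_t].
$$
The initial value $\varsigma_0$ is deterministic, and
$$
|\varsigma_t-1|\le C\Delta\ell^2,\qquad |\varsigma_t-\varsigma_{t'}|\le C\Delta\ell^2\big(|\beta_t-\beta_{t'}|+|t-t'|^{1/2}\big). \tag{5.6}
$$

(II) Map each sampling interval linearly onto $[0,\bar v]$, and write $\sigma=\sqrt{\bar v}\,\varsigma$. Then $x_j^0=\int_0^{\bar v}\varsigma\,d\beta$ for a Wiener process $\beta$. Divide $[0,\bar v]$ into five stages, of lengths $s/3$, $v_0$, $s/3$, $v_1$ and $s/3$. On the second and fourth stages, use (I) for $q_0$ and $q_1$, with the Wiener increments of that stage.

The other three stages make $\varsigma$ continuous and equal to one at both ends of the interval. Suppose that such a stage must lead from $\varsigma^2=1+\gamma_1$ to $\varsigma^2=1+\gamma_2$. Both values are known at its start. At relative position $y\in[0,1]$ in the stage, set
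$$
\varsigma^2=1+\gamma_1\chi(y)+\gamma_2\chi(1-y),\qquad \chi(y)=(1-y)(1-3y).
$$
Since $\int_0^1\chi=0$, this stage contributes an $N(0,s/3)$ variable independent of the past. Thus the $x_j^0$ are i.i.d. with density $q_0*q_1*\phi_s$.

(III) By (5.6), $1/2\le\sigma\le1$. Since $H<1/2$, the $H$-Hölder seminorm of $\beta$ has Gaussian tails. With probability tending to one, it is at most $\ell$ on all $n$ intervals. Recall that $\sigma$ takes the same value at all sampling times. On this event, its $H$-Hölder seminorm on $[0,1]$ is therefore at most $C\Delta\ell^3n^H=o(1)$.

Freeze $\sigma$ when its running seminorm exceeds one. The resulting model belongs to $\mathcal A$, and freezing occurs with probability $o(1)$. ∎

### 5.3 The lower bound

**Theorem 5.6.** *Consider the class $\mathcal A$ or $\mathcal I$. Suppose that $J$ satisfies [D2] and*
$$
D_n\le n^{-\varepsilon}.
$$
*Then there are models $X^0$ and $X^1$ in the class, depending on $n$, such that the total variation distance between the laws of $(X^0_{t_j})_{j\le n}$ and $(X^1_{t_j}+J_{t_j})_{j\le n}$ tends to zero. Consequently, for any sequence of tests, the sum of the two worst-case error probabilities has lower limit at least one.*

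*For the class $\mathcal A$ with $H<1/2$, the model $X^1$ can be taken with constant volatility.*

*Proof.* Since $N(1)\le n^{-\varepsilon}$, jumps of normalized size exceeding $\sqrt{2\ell}$ are absent with probability tending to one. Their compensator is a constant drift of size at most $\ell n^{-1/2}$, which we cancel by the drift of $X^1$. We may therefore assume that $a_j$ has the law of $Y_0+Y_1$. Put $v_1=1-4s$.

*The class $\mathcal A$ with $H<1/2$.* Let $X^1$ have $\sigma^2=v_1+2s$. With independent standard normal variables $Z,Z',Z''$, a normalized increment of $X^1+J$ has the law of
$$
(\sqrt{v_1}Z+Y_1)+(\sqrt sZ'+Y_0)+\sqrt sZ''.
$$
By Lemmas 5.2 and 5.4 (a), this law is $\approx q_1*q_0*\phi_s$. Lemma 5.5 provides $X^0$.

*The class $\mathcal I$.* Let $\Psi(y)=4\min(y,1-y)$ on $[0,1]$, so that $\int_0^1\Psi=1$. For $t\in[t_{j-1},t_j]$, define
$$
\sigma_t^2=v_1+s+\eta_{1,j}\Psi(nt-j+1)\quad\text{in }X^1,
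$$
$$
\sigma_t^2=v_1+v_0+\eta_{0,j}\Psi(nt-j+1)\quad\text{in }X^0.
$$
Here the $\eta_{i,j}$ are independent $\mathcal F_0$-measurable copies of the variables $\eta_i$ in Lemma 5.4 (b). Both models have $1/2\le\sigma\le1$ and $|\sigma_t^2-\sigma_{t'}^2|\le|t-t'|^H$, so they satisfy [D1°]. The normalized increments are i.i.d. in each model. By Lemmas 5.2 and 5.4 (b),
$$
(\sqrt{v_1}Z+Y_1)+(\sqrt{s+\eta_1}\,Z'+Y_0)\approx\sqrt{v_1}Z+\sqrt{v_0+\eta_0}\,Z',
$$
as required.

*The class $\mathcal A$ with $H=1/2$.* The indices of the two classes coincide, and $\mathcal I\subset\mathcal A$. So the preceding case applies. ∎

## 6 Jumps of constant size

Let $J$ be an independent compound Poisson process with intensity $n^\xi$ and symmetric jumps $\pm a/\sqrt n$.

**Corollary 6.1.** *In each row of the table, assume the stated range of $\xi$. A uniformly consistent test exists if $\xi$ exceeds the critical value. If $\xi$ is below it, the sum of the worst-case errors of every test has lower limit at least one.*

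| size $a$ | range | critical $\xi$ for $\mathcal I$ | critical $\xi$ for $\mathcal A$ |
|---|---|---|---|
| $\sqrt{2r\log n}$, $0<r<1$ | $\xi<1$ | $\xi_{1/2}(r)$ | $\xi_H(r)$ |
| $1$ | $\xi<1$ | $1/2$ | $1-H$ |
| $n^{-\gamma}$, $\gamma>0$ | $\xi<1+2\gamma$ | $\min_{k\in\{2,3,\dots\}}\{2k\gamma+\max(\tfrac12,1-kH)\}$ | $1-H+4\gamma$ |

*Proof.* The range of $\xi$ ensures [D2] for small $\varepsilon$. The odd cumulants vanish, and $c_{2k}=n^{\xi-1}a^{2k}$.

In the first row, $N(r')=n^\xi1_{\{r'<r\}}$. If $\xi<\xi_\vartheta(r)$, then $\xi<1-\vartheta$, so the cumulant terms in (2.1) are also polynomially small. In the other rows, $N=0$, and the values $k>d+1$ do not lower the minimum. Apply Theorems 4.2 and 5.6 with small $\varepsilon$. ∎

**Remark 6.2.** Even for known constant volatility, the test based on the largest increment has boundary $(1-\sqrt r)^2$ in the sparse range; see [9]. If $\xi<1/2$, the jumps of the first row change realized variance and bipower variation by $o_P(n^{-1/2})$, which is less than their sampling error. For $0<r<1/4$, the exponent $\xi_{1/2}(r)$ is strictly smaller than both $(1-\sqrt r)^2$ and $1/2$.

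**Remark 6.3.** Some exogeneity of $J$ is necessary. Take $X^0=w$, and let $J$ jump by $-2\Delta_jw$ at $t_j$ whenever $\sqrt n|\Delta_jw|>a/2$. All these jumps have normalized size exceeding $a$, yet the observations have exactly the law of those of $w$.

## 7 Concluding remarks

Under [D1] or [D1°], together with [D2], the index (2.1) decides whether jumps can be separated from volatility, up to an arbitrarily small power of $n$. Roughness alone can hide only jumps much smaller than a Brownian increment. Roughness with unspecified leverage can hide larger ones. For $H=0.1$, for example, it raises the critical number of jumps of Brownian size from $n^{0.5}$ to $n^{0.9}$.

The results concern exponents and do not describe the error probabilities on the boundary itself. The test needs a lower bound for $H$, and its critical values are not calibrated for finite samples. As is usual in minimax theory, the least favorable volatilities depend on the sampling grid. Volatility jumps and microstructure noise are not covered.

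## References

[1] Aït-Sahalia, Y., Jacod, J.: Testing for jumps in a discretely observed process. Ann. Statist. 37, 184–222 (2009)

[2] Barndorff-Nielsen, O.E., Shephard, N.: Econometrics of testing for jumps in financial economics using bipower variation. J. Financ. Econometrics 4, 1–30 (2006)

[3] Bass, R.F.: Skorokhod imbedding via stochastic integrals. Séminaire de Probabilités XVII, Lecture Notes in Math. 986, 221–224 (1983)

[4] Bibinger, M., Sonntag, M.: Testing for jumps in processes with integral fractional part and jump-robust inference on the Hurst exponent. arXiv:2305.01751 (2023)

[5] Cai, T.T., Wu, Y.: Optimal detection of sparse mixtures against a given null distribution. IEEE Trans. Inform. Theory 60, 2217–2232 (2014)

[6] Carpentier, A., Verzelen, N.: Adaptive estimation of the sparsity in the Gaussian vector model. Ann. Statist. 47, 93–126 (2019)

[7] Chong, C.H., Todorov, V.: A nonparametric test for rough volatility. arXiv:2407.10659 (2024)

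[8] Christensen, K., Oomen, R.C.A., Podolskij, M.: Fact or friction: jumps at ultra high frequency. J. Financ. Econ. 114, 576–599 (2014)

[9] Donoho, D., Jin, J.: Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist. 32, 962–994 (2004)

[10] Gatheral, J., Jaisson, T., Rosenbaum, M.: Volatility is rough. Quant. Finance 18, 933–949 (2018)

[11] Good, I.J.: A new formula for cumulants. Math. Proc. Cambridge Philos. Soc. 78, 333–337 (1975)

[12] Inatsugu, H., Yoshida, N.: Global jump filters and realized volatility. arXiv:2102.05307 (2021)

[13] Ingster, Yu.I.: Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist. 6, 47–69 (1997)

[14] Jacod, J., Reiß, M.: A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. Ann. Statist. 42, 1131–1144 (2014)

[15] Lee, S.S., Mykland, P.A.: Jumps in financial markets: a new nonparametric test and jump dynamics. Rev. Financ. Stud. 21, 2535–2563 (2008)

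[16] Ma, H., Feng, L.: Adaptive test for jump. arXiv:2605.20828 (2026)

[17] Wang, L., Brown, L.D., Cai, T.T., Levine, M.: Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664 (2008)
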